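# A short proof of the central limit theorems for Fréchet means in the space of phylogenetic trees with four leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorems of Barden, Le and Owen for Fréchet means in the space $T_4$ of phylogenetic trees with four leaves, assuming only a finite Fréchet function. On each quadrant, the sample Fréchet function is a Euclidean quadratic plus an explicit non-negative defect, and the defect can be handled by the law of large numbers alone. Away from the cone point we obtain the limiting distribution for every such measure. It has the published form when the boundary rays of the umbral set carry no mass, and can differ otherwise. At the cone point we treat the same cases as the original theorem, one quadrant at a time, and supply a boundary term missing from its formula.

## 1 Introduction

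Statistical inference from a sample of phylogenetic trees needs both an average tree and a description of its fluctuations. The tree spaces of Billera, Holmes and Vogtmann [4] provide a metric in which to average. They are not manifolds, however, and the fluctuations depend on the stratum in which the average falls. For the space $T_4$, Barden, Le and Owen [2] established central limit theorems in a top stratum, in a co-dimension one stratum and at the cone point (Theorems 3.1, 4.4 and 5.2 of [2]).

This paper derives all three from one identity (Lemma 2.2). The first two become cases of a single result (Theorem 3.2 and Corollaries 3.3 and 3.4), and the third is Theorem 4.3. The published statements need two amendments:

- The matrix in Theorems 3.1 and 4.4 of [2] does not account for mass on finitely many exceptional rays.
- The formula in Theorem 5.2(b) of [2] omits mass on the boundary of a certain cone.

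We prove the amended statements with no additional hypothesis on the measure, recover the published formulae from them, and show by examples that the amendments are necessary.

For a probability measure $\mu$ on a metric space $(M,d)$, the Fréchet function is
$$x\mapsto \frac12\int_M d(x,y)^2\,d\mu(y),$$
and its minimisers are the Fréchet means. On a manifold, a central limit theorem is usually obtained by linearising the equation which says that the gradient vanishes at the sample mean (cf. [5]). The proof in [2] adapts this method. It folds $T_4$ onto a cycle of five quadrants, estimates how the logarithm map changes as its base point moves, and adds separate arguments for the lower strata. The same approach was extended to larger tree spaces in [3] and to orthant spaces in [1]. Mattingly, Miller and Tran [13] prove a much more general theorem, for measures that are localised, immured and amenable, by means of tangential collapse and a central limit theorem for random tangent fields.

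The work closest to ours is that of Huckemann, Mattingly, Miller and Nolen [10] on the cone over a circle longer than $2\pi$. They study folded first moments as functions of the angle, and the differential equation in the proof of Lemma 2.2 is a pointwise counterpart of their formulae for the derivatives of those moments. Both amendments also have their origin there. For that cone they find one-sided weights in the limit away from the cone point, and a projected Gaussian distribution at it, and they note that [2] does not describe the boundary mass.

We use other known ideas as well. The coordinates near a semi-axis, and the rule that the sign of a folded average selects the page containing the sample mean, come from the work of Hotz et al. [9] on open books; see also [11]. The description of $T_4$ as a Euclidean cone is used to study stickiness in [12]. Comparing a minimiser with that of an approximating quadratic is a standard device for $M$-estimators (cf. [7] & [8]).

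Our simplification is to keep the base point fixed and compare values of the Fréchet function. The difference between this function and a Euclidean quadratic is non-negative and known exactly. Away from the cone point it is of second order, and only changes one coefficient of the quadratic on each page. At the cone point it is homogeneous of degree one, and so acts as a constraint at small scales. In each case a single inequality shows that the relevant minimiser is almost surely close to an explicit function of Euclidean averages, and the classical central limit theorem finishes the proof. We need no classification of geodesics, no auxiliary space, no preliminary rate of convergence and no functional central limit theorem.

Section 2 proves the identity. Section 3 applies it to Fréchet means other than the cone point, and Section 4 to the cone point. The Appendix recalls the standard description of $T_4$ on which we rely.

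## 2 The Fréchet function on a quadrant of $T_4$

Let $L$ be the Petersen graph with edges of length $\pi/2$, and let $\ell$ be its path metric. Every cycle in $L$ has length at least $5\pi/2$. The space $T_4$ is the Euclidean cone over $L$, with cone point $o$. Its points are written $x=\rho\theta$, where $\rho=\|x\|\geqslant0$ and $\theta\in L$, and its metric is given by
$$d(x,y)^2=\|x\|^2+\|y\|^2-2\langle x,y\rangle,\qquad \langle\rho\theta,\sigma\phi\rangle=\rho\sigma\cos\min\{\ell(\theta,\phi),\pi\}. \tag{2.1}$$
Quadrants are the cones over closed edges, and semi-axes are the cones over vertices.

Throughout, $\mu$ is a probability measure on $T_4$ with finite Fréchet function, and $\xi,\xi_1,\xi_2,\dots$ are *iid* with distribution $\mu$. Thus $E\|\xi\|^2<\infty$. For a function $f$ on $T_4$ we write $\bar f_n=n^{-1}\sum_{l=1}^nf(\xi_l)$ and $Ef=E[f(\xi)]$. The Euclidean norm is $|\cdot|$, and $a^\pm=\max\{\pm a,0\}$.

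Up to additive constants, the Fréchet function and its sample version are
$$F(x)=\tfrac12\|x\|^2-E\langle x,\xi\rangle,\qquad F_n(x)=\tfrac12\|x\|^2-\frac1n\sum_{l=1}^n\langle x,\xi_l\rangle .$$
Since $T_4$ is a complete $CAT(0)$ space, these functions are strictly convex along geodesics and have unique minimisers $\hat\xi$ and $\hat\xi_n$ (cf. [14]). In particular, a local minimiser is the global one. We begin with the usual consistency statement (cf. [14] & [15]).

**Lemma 2.1.** *Almost surely, $n^{-1}\sum_{l=1}^n\langle x,\xi_l\rangle\to E\langle x,\xi\rangle$ uniformly on bounded sets, and $\hat\xi_n\to\hat\xi$.*

*Proof.* The function $\theta\mapsto\langle\theta,y\rangle$ is $\|y\|$-Lipschitz on the compact space $L$. The strong law, applied to $\|\xi\|$ and at a countable dense set of directions, therefore gives uniform convergence on $L$, and homogeneity extends it to bounded sets. From $F_n(\hat\xi_n)\leqslant F_n(o)=0$ we get $\|\hat\xi_n\|\leqslant 2n^{-1}\sum_l\|\xi_l\|$. So $\{\hat\xi_n\}$ is bounded, and each of its limit points minimises $F$. $\square$

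Fix $\theta_0\in L$ and a closed edge containing it. Parametrise the edge by arc length as $\gamma(t)$, with $\gamma(0)=\theta_0$, taking $t\geqslant0$ if $\theta_0$ is a vertex. We identify the corresponding quadrant $Q$ with a quadrant in $\mathbb R^2$ by giving $x=\rho\gamma(t)$ the coordinates $(u,v)=(\rho\cos t,\rho\sin t)$.

For any $y=\sigma\phi$ in $T_4$, put $a=\min\{\ell(\theta_0,\phi),\pi\}$ and
$$\Phi(y)=(X(y),Y(y))=(\sigma\cos a,\ \pm\sigma\sin a). \tag{2.2}$$
The sign is $+$ if the shortest path from $\theta_0$ to $\phi$ sets off along $\gamma$ with $t$ increasing, and $-$ otherwise. It matters only when $0<a<\pi$, and that path is then unique.

**Lemma 2.2.** *For $x=\rho\gamma(t)=(u,v)$ in $Q$ and $y=\sigma\phi$ in $T_4$,*
$$\langle x,y\rangle=uX(y)+vY(y)-D(x,y),$$
*where the defect $D$ is*
$$D(x,y)=\rho\sigma\int_0^t\sin(t-s)\,1_{\{\ell(\gamma(s),\phi)>\pi\}}\,ds. \tag{2.3}$$
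*In particular, for $x\neq o$,*
$$0\leqslant D(x,y)\leqslant(\|x\|-u)\|y\|=\frac{v^2\,\|y\|}{\|x\|+u}. \tag{2.4}$$

*Proof.* The function $h(t)=\ell(\gamma(t),\phi)$ is piecewise linear, with slopes $\pm1$ and finitely many corners. At a corner, either $h=0$ or shortest paths to $\phi$ leave $\gamma(t)$ in both directions. In the second case the union of the two paths contains a cycle, so $h\geqslant5\pi/4$.

The function $b\mapsto\cos\min\{b,\pi\}$ is $\mathcal C^1$, and its derivative vanishes at $0$ and on $[\pi,\infty)$. Hence $g=\cos\min\{h,\pi\}$ is $\mathcal C^1$, and apart from finitely many points it satisfies
$$g''+g=-1_{\{h>\pi\}} .$$
Also $\sigma(g(0),g'(0))=\Phi(y)$. By variation of constants,
$$g(t)=g(0)\cos t+g'(0)\sin t-\int_0^t\sin(t-s)1_{\{h(s)>\pi\}}\,ds,$$
and multiplication by $\rho\sigma$ gives the identity. Since $|t|\leqslant\pi/2$, the integral lies between $0$ and $1-\cos t$, whatever the sign of $t$. This gives (2.4). $\square$

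Writing $D_n(x)=n^{-1}\sum_{l=1}^nD(x,\xi_l)$, we obtain the decomposition used in the rest of the paper:
$$F_n(x)=\tfrac12|x-\bar\Phi_n|^2-\tfrac12|\bar\Phi_n|^2+D_n(x),\qquad x\in Q. \tag{2.5}$$
The same formula holds for $F$, with expectations in place of averages.

Note that, by (2.4), $\Phi(y)$ is the gradient of $\langle\cdot,y\rangle$ on $Q$ at each point of the open ray through $\theta_0$. It is therefore the map denoted by $\Phi$ in [2], written in a frame whose first axis is that ray.

## 3 Fréchet means in a top or co-dimension one stratum of $T_4$

Suppose that $\hat\xi=r\theta_0$ with $r>0$. There are $k$ directions in which one can leave $\theta_0$ in $L$, where $k=2$ if $\hat\xi$ is in a top stratum and $k=3$ if it is on a semi-axis. For each direction $e=1,\dots,k$, we apply Section 2 with $t$ increasing in that direction. We write $(X,Y_e)$ for the resulting map $\Phi$, and call the sector $t\geqslant0$ the $e$th *page*.

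A point near $\hat\xi$ then has coordinates $(u,\mathbf v)=(u,v_1,\dots,v_k)$, where the $v_e$ are non-negative and at most one is non-zero. In these coordinates $\hat\xi=(r,\mathbf 0)$, and for large $n$ we write $\hat\xi_n=(u_n,\mathbf v_n)$.

We record two facts. First, by (2.4) and (2.5), near $\hat\xi$ on the $e$th page we have $F=\frac12u^2-uEX-v_eEY_e+O(v_e^2)$. As $\hat\xi$ minimises $F$,
$$EX=r,\qquad EY_e\leqslant0\quad(e=1,\dots,k). \tag{3.1}$$
Secondly, (2.2) shows that $Y_e+Y_f\leqslant0$ whenever $e\ne f$. So at most one of the averages $\bar Y_{e,n}$ is positive.

The *umbral set* of [2] is $\mathcal U=\{\sigma\phi:\ell(\theta_0,\phi)\geqslant\pi\}$. Let $\mathcal U_e$ be obtained from $\mathcal U$ by removing the rays for which $\ell(\theta_0,\phi)=\pi$ and the shortest path to $\phi$ sets off in direction $e$. Put
$$w_e=E\big[\|\xi\|1_{\{\xi\in\mathcal U_e\}}\big],\qquad \kappa_e=\frac r{r+w_e}\in(0,1].$$
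Our approximation to the sample Fréchet mean is
$$\xi_n^*=(\bar X_n,\mathbf v_n^*),\qquad v^*_{n,e}=\kappa_e\,(\bar Y_{e,n})^+ .$$
By the two facts above, almost surely $\xi_n^*$ is a point of $T_4$ for large $n$ and converges to $\hat\xi$.

**Lemma 3.1.** *Almost surely there is a sequence $\epsilon_n\to0$ such that, for all large $n$,*
$$|\hat\xi_n-\xi_n^*|\leqslant\epsilon_n|\mathbf v_n^*|.$$
*In particular, for all large $n$, $v_{n,e}>0$ if and only if $\bar Y_{e,n}>0$.*

*Proof.* For $0<\delta<\pi/4$, let $N_\delta=\{\sigma\phi:0<|\ell(\theta_0,\phi)-\pi|\leqslant\delta\}$. If $y\notin N_\delta$ and $y\neq o$, then on the $e$th page the indicator in (2.3) equals $1_{\mathcal U_e}(y)$ for all $s\in(0,\delta]$. This is clear when $\ell(\theta_0,\phi)\neq\pi$. In the remaining case $h$ has no corner in $(0,\delta]$, so $h(s)=\pi+s$ if $y\in\mathcal U_e$ and $h(s)=\pi-s$ if not.

Hence, for $x$ on that page with $t\leqslant\delta$ and for every $y$,
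$$\big|D(x,y)-(\|x\|-u)\|y\|1_{\mathcal U_e}(y)\big|\leqslant(\|x\|-u)\|y\|1_{N_\delta}(y).$$
Average this over the sample and apply the strong law for rational $\delta$. Since $N_\delta$ decreases to the empty set as $\delta\downarrow0$, we find that almost surely
$$D_n(x)=\Big(\frac{w_e}{2r}+o(1)\Big)v_e^2\qquad\text{as }n\to\infty\text{ and }x\to\hat\xi\text{ jointly}.$$

Substituting in (2.5) and completing the squares gives $F_n(x)=c_n+q_n(x)+o(1)|\mathbf v|^2$, where $c_n$ does not depend on $x$ and
$$q_n(x)=\tfrac12(u-\bar X_n)^2+\sum_{e=1}^k\Big\{\frac{(v_e-v^*_{n,e})^2}{2\kappa_e}+v_e(\bar Y_{e,n})^-\Big\}.$$
Here $q_n(\xi_n^*)=0$ and $q_n(x)\geqslant\frac12|x-\xi_n^*|^2$. Both $\hat\xi_n$ and $\xi_n^*$ tend to $\hat\xi$, so the inequality $F_n(\hat\xi_n)\leqslant F_n(\xi_n^*)$ yields
$$\tfrac12|\hat\xi_n-\xi_n^*|^2\leqslant o(1)\big(|\mathbf v_n|^2+|\mathbf v_n^*|^2\big)\leqslant o(1)\big(|\hat\xi_n-\xi_n^*|^2+|\mathbf v_n^*|^2\big).$$
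Absorbing the first term on the right proves the bound.

Once $\epsilon_n<1$, the bound forces $\hat\xi_n=\xi_n^*$ if $\mathbf v_n^*=\mathbf 0$, and $v_{n,e}>0$ if $v^*_{n,e}>0$. The last assertion follows, because at most one $v_{n,e}$ is non-zero. $\square$

**Theorem 3.2.** *Suppose that $\mu$ has finite Fréchet function and that $\hat\xi=r\theta_0\neq o$. Let $(Z_0,Z_1,\dots,Z_k)$ be a centred Gaussian vector with the same covariance matrix as $(X,Y_1,\dots,Y_k)(\xi)$. Then*
$$\sqrt n\,(u_n-r,\,v_{n,1},\dots,v_{n,k})\xrightarrow{d}(Z_0,\zeta_1,\dots,\zeta_k),\qquad 
\zeta_e=\begin{cases}\kappa_eZ_e^+&\text{if }EY_e=0,\\0&\text{if }EY_e<0.\end{cases}$$
*If $EY_e<0$, or if $Y_e(\xi)=0$ a.s., then almost surely $v_{n,e}=0$ for all large $n$.*

*Proof.* In either case of the last sentence, almost surely $\bar Y_{e,n}\leqslant0$ for all large $n$. Then $v^*_{n,e}=0$ and, by Lemma 3.1, $v_{n,e}=0$. Together with (3.1) and the classical central limit theorem, this shows that $\sqrt n(\xi_n^*-\hat\xi)$ has the stated limit. In particular, $\sqrt n|\mathbf v_n^*|$ is tight, so Lemma 3.1 gives $\sqrt n|\hat\xi_n-\xi_n^*|\to0$ in probability. $\square$

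To compare this with [2], let $V$ be the covariance matrix of $(X,Y_1)(\xi)$, and put
$$w=E\big[\|\xi\|1_{\{\xi\in\mathcal U\}}\big],\qquad A=\begin{pmatrix}1&0\\0&r/(r+w)\end{pmatrix}.$$
This is the matrix $(I+wM)^{-1}$ of [2] in our frame, because the matrix $M$ there is $1/r$ times the projection orthogonal to $\hat\xi$. All the $w_e$ are equal to $w$ when the boundary rays of $\mathcal U$ carry no mass, that is, when
$$\mu\{\sigma\phi:\sigma>0,\ \ell(\theta_0,\phi)=\pi\}=0. \tag{3.2}$$

**Corollary 3.3.** *In Theorem 3.2, let $\hat\xi$ lie in a top stratum. Then, in the Euclidean coordinates $(u,v_1-v_2)$ of its quadrant,*
$$\sqrt n(\hat\xi_n-\hat\xi)\xrightarrow{d}\big(Z_0,\ \kappa_1Z_1^+-\kappa_2Z_1^-\big). \tag{3.3}$$
*Under (3.2), the limit is $N(0,A^\top VA)$.*

*Proof.* Here $Y_2=-Y_1$. So $Z_2=-Z_1$ and, by (3.1), $EY_1=EY_2=0$. $\square$

Now let $\theta_0$ be a vertex. Let $S_e(y)\geqslant0$ be the coordinate of $y$ on the other semi-axis of the $e$th page, taken to be zero outside the three quadrants containing that semi-axis. Put $I_e=ES_e$. By (2.2), $Y_1=S_1-S_2-S_3$, and similarly for $Y_2$ and $Y_3$. Thus the inequalities in (3.1) read
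$$I_1\leqslant I_2+I_3,\qquad I_2\leqslant I_1+I_3,\qquad I_3\leqslant I_1+I_2. \tag{3.4}$$
Up to relabelling, there are four cases.

**Corollary 3.4.** *In Theorem 3.2, let $\hat\xi$ lie on an open semi-axis. The statements below about the position of $\hat\xi_n$ hold almost surely for all large $n$.*

(a) *If all the inequalities (3.4) are strict, then $\hat\xi_n$ is on that semi-axis and $\sqrt n(u_n-r)\xrightarrow{d}N(0,\operatorname{var}X(\xi))$.*

(b) *If only the first is an equality, then $\hat\xi_n$ is on the first page and $\sqrt n(u_n-r,v_{n,1})\xrightarrow{d}(Z_0,\kappa_1Z_1^+)$. Under (3.2), the limit is $(\eta_1,\eta_2^+)$ with $(\eta_1,\eta_2)\sim N(0,A^\top VA)$.*

(c) *If only the first two are equalities, then $\hat\xi_n$ is on one of the first two pages and (3.3) holds in the coordinates $(u,v_1-v_2)$. Under (3.2), the limit is $N(0,A^\top VA)$.*

(d) *If all three are equalities, then the conclusion of (a) holds.*

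*Proof.* Parts (a) and (b) are immediate from Theorem 3.2. In (c), $I_3=0$, so $Y_2(\xi)=-Y_1(\xi)$ a.s. and $Z_2=-Z_1$. In (d), every $I_e$ is zero, so every $Y_e(\xi)$ vanishes a.s. $\square$

These corollaries are Theorems 3.1 and 4.4 of [2], except that no condition such as (3.2) is stated there. The following example shows that one is needed for the Gaussian form of the limit. Compare Example 2.5 of [10].

**Example 3.5.** Let $\theta_0$ be the midpoint of an edge, or a vertex. Let $\mu$ give mass $1/3$ to each of three points: the points with $(u,v_e)=(3,1)$ on pages $e=1,2$, and a point $3\phi$, where $\phi$ is at distance $\pi$ from $\theta_0$ along a path setting off in direction $1$.

Then $EX=1$, $EY_1=EY_2=0$ and, when $k=3$, $EY_3<0$. By Lemma 2.2, $F\geqslant\frac12\|x\|^2-u\geqslant F(\theta_0)$ near $\theta_0$, so $\hat\xi=\theta_0$ and $r=1$. Also $w_1=0$ and $w_2=1$. The second coordinate of the limit (3.3) is therefore $Z_1^+-\frac12Z_1^-$, with $Z_1\sim N(0,2/3)$, and this is not Gaussian.

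## 4 Fréchet means at the cone point of $T_4$

Suppose that $\hat\xi=o$. Since $F(\rho\theta)\geqslant F(o)=0$ for arbitrarily small $\rho>0$, we have $E\langle x,\xi\rangle\leqslant0$ for all $x$. Fix a quadrant $Q$, with interior $Q^\circ$, and consider the closed cone
$$C=\{x\in Q:E\langle x,\xi\rangle=0\}.$$
When $C$ meets $Q^\circ$, we choose any direction $\theta_0\in C\cap Q^\circ$ and use the notation of Section 2.

**Lemma 4.1.** *If $C$ meets $Q^\circ$, then $E\Phi=0$ and $C=\{x\in Q:ED(x,\xi)=0\}$. Moreover, $C$ is a convex sector, possibly a single ray, and almost surely every $D_n$ vanishes on $C$.*

*Proof.* We have $EX=E\langle\theta_0,\xi\rangle=0$. By Lemma 2.2, $0\geqslant E\langle(1,v),\xi\rangle=vEY+O(v^2)$ for small $v$ of either sign, so $EY=0$. Hence $E\langle x,\xi\rangle=-ED(x,\xi)$ on $Q$.

By (2.3), if $D(\gamma(t),y)=0$ then $D(\gamma(t'),y)=0$ for every $t'$ between $0$ and $t$. As $D\geqslant0$, it follows that the directions in $C$ form a closed interval containing $\theta_0$. Almost surely $D(\cdot,\xi)$ vanishes at both ends of this interval, and hence on all of $C$. $\square$

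The set $\Theta_{ij}$ of [2] consists of the interior directions at which $E\Phi=0$ and the boundary directions at which $EX=0$. By the lemma, it is exactly the set of directions in $C$.

In the setting of Lemma 4.1, let $\Pi:\mathbb R^2\to C$ be the nearest point projection, which is continuous and positively homogeneous. Let $x_n$ be the minimiser of $F_n$ on $Q$.

**Lemma 4.2.** *If $C$ meets $Q^\circ$ then, almost surely, $x_n=\Pi(\bar\Phi_n)+o(|\bar\Phi_n|)$.*

*Proof.* Since $D_n$ vanishes on $C$, the inequality $F_n(x_n)\leqslant F_n(\Pi(\bar\Phi_n))$ and (2.5) give
$$|x_n-\bar\Phi_n|^2+2D_n(x_n)\leqslant|\Pi(\bar\Phi_n)-\bar\Phi_n|^2\leqslant|\bar\Phi_n|^2. \tag{4.1}$$
If $\bar\Phi_n=0$, then $x_n=0$. For the other values of $n$, put $a_n=x_n/|\bar\Phi_n|$ and $b_n=\bar\Phi_n/|\bar\Phi_n|$. By (4.1) these sequences are bounded and, as $D_n$ is homogeneous of degree one,
$$0\leqslant D_n(a_n)\leqslant\tfrac12|\bar\Phi_n|\to0 .$$

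By Lemma 2.1 and the strong law for $\bar\Phi_n$, we have $D_n\to ED(\cdot,\xi)$ uniformly on bounded sets. So every limit point $(a,b)$ of $(a_n,b_n)$ has $a\in C$. By (4.1) it also satisfies $|a-b|\leqslant|\Pi(b)-b|$, and hence $a=\Pi(b)$. Therefore $a_n-\Pi(b_n)\to0$. $\square$

**Theorem 4.3.** *Suppose that $\mu$ has finite Fréchet function and that $\hat\xi=o$. Let $Q$ be any quadrant.*

(a) *If $C=\{o\}$ then, almost surely, $\hat\xi_n\notin Q\setminus\{o\}$ for all large $n$. If this hypothesis holds for every quadrant then, almost surely, $\hat\xi_n=o$ for all large $n$.*

(b) *If $C$ meets $Q^\circ$, let $Z\sim N(0,V)$, where $V$ is the covariance matrix of $\Phi(\xi)$. Then*
$$\sqrt n\,\hat\xi_n1_{\{\hat\xi_n\in Q^\circ\}}\xrightarrow{d}\Pi(Z)1_{\{\Pi(Z)\in Q^\circ\}}. \tag{4.2}$$
*Moreover, for every Borel subset $B$ of the interior of $C$ and every $n$,*
$$P(\sqrt n\,\hat\xi_n\in B)=P(\sqrt n\,\bar\Phi_n\in B), \tag{4.3}$$
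*and this tends to $P(Z\in B)$ whenever $P(Z\in\partial B)=0$.*

*Proof.* (a) The continuous function $E\langle\theta,\xi\rangle$ is negative on the compact edge of $Q$. By Lemma 2.1, so is its sample version for all large $n$. Then $F_n>0=F_n(o)$ on $Q\setminus\{o\}$.

(b) On $C$, the function $F_n$ differs from $\frac12|x-\bar\Phi_n|^2$ by a constant. So an interior point of $C$ is a local minimiser of $F_n$, and hence equal to $\hat\xi_n$, exactly when it equals $\bar\Phi_n$. This proves (4.3), and the classical central limit theorem gives its limit.

By Lemma 4.2 and the classical central limit theorem, $\sqrt n\,x_n\xrightarrow{d}\Pi(Z)$. Since local minimisers are global, $\hat\xi_n\in Q^\circ$ if and only if $x_n\in Q^\circ$, and the two points then agree. To deduce (4.2), it only remains to subtract the contributions of the two open semi-axes $R$ of $Q$. That is, we must show that
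$$E\big[f(\sqrt n\,x_n)1_{\{x_n\in R\}}\big]\to E\big[f(\Pi(Z))1_{\{\Pi(Z)\in R\}}\big] \tag{4.4}$$
for bounded continuous $f$ with $f(0)=0$.

If $R\not\subset C$, the right side is zero and, as in (a), almost surely $x_n\notin R$ for all large $n$. So (4.4) holds.

If $R\subset C$, then $C$ coincides with $Q$ near each point of $R$. Take orthonormal coordinates in which $R=\{(s,0):s>0\}$ and $Q$ is the positive quadrant. By convexity, for $s>0$ we have $x_n=(s,0)$ exactly when $\bar\Phi_n^{(1)}=s$ and $\bar\Phi_n^{(2)}\leqslant0$. The same rule relates $\Pi(Z)$ to $Z$. Thus the two sides of (4.4) are the expectations of
$$f\big((z^{(1)})^+,0\big)\,1_{\{z^{(2)}\leqslant0\}}$$
at $z=\sqrt n\,\bar\Phi_n$ and at $z=Z$. Either $P(Z^{(2)}=0)=0$, or $\Phi^{(2)}(\xi)=0$ a.s. and the indicators all equal $1$. In both cases (4.4) follows from the classical central limit theorem. $\square$

Part (a) is Theorem 5.2(a) of [2], together with its corollary. Theorem 5.2(b) of [2] asserts that the left side of (4.2) lies in a Borel set $B$ with limiting probability $P(Z\in B\cap C_{ij})$, where $C_{ij}$ is the cone spanned by the interior directions in $C$. On the interior of $C$ this agrees with (4.3). As usual, it can hold only for suitable sets $B$: if $\mu$ has finite support, then all the $\sqrt n\,\hat\xi_n$ lie in one countable set. It also omits the mass that $\Pi$ carries from outside $C$ onto its boundary, and this can be the whole of the non-zero part of the limit.

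**Example 4.4.** Let $\theta_0$ be the midpoint of the edge of $Q$. Let $\mu$ give mass $1/3$ to each of the points $(3,1)$ and $(3,-1)$ of $Q$, and to a point $6\phi$ with $\ell(\theta_0,\phi)>\pi$. Then $E\Phi=0$ and $V$ is non-singular.

The signed angle $\pm a$ in (2.2) is a $1$-Lipschitz map from $L$ to $\mathbb R/2\pi\mathbb Z$. So $\langle x,y\rangle\leqslant\Phi(x)\cdot\Phi(y)$ for all $x,y\in T_4$, and hence $E\langle x,\xi\rangle\leqslant0$ everywhere and $\hat\xi=o$. By (2.3), $D(x,6\phi)>0$ for all $x\in Q$ off the ray through $\theta_0$, so $C$ is that ray. Thus $P(Z\in B\cap C)=0$ for every $B$, whereas the limit in (4.2) is non-zero with probability $1/2$.

## Appendix: The tree space

A point of $T_4$ is a rooted tree with four labelled leaves and prescribed lengths for its internal edges [4]. Count the root as a fifth label. An internal edge then splits the five labels into a pair and a triple, so the ten semi-axes correspond to the two-element subsets of a five-element set. Two internal edges can occur in the same tree exactly when their pairs are disjoint, and their lengths are then the coordinates in a Euclidean quadrant.

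The unit vectors therefore form the graph $L$ whose vertices are the pairs and whose edges, each of length $\pi/2$, join disjoint pairs. This is the Petersen graph. It has no cycle of three edges, since three disjoint pairs need six labels. It has no cycle of four edges, since two distinct pairs are both disjoint from at most one other pair. So each cycle has length at least $5\pi/2$.

The path metric obtained by gluing the quadrants is the metric (2.1) of the Euclidean cone over $L$ (cf. [4] & [6, Chapter I.5]). A Euclidean cone is $CAT(0)$ precisely when its link is $CAT(1)$ [6, Theorem II.3.14]. For a finite metric graph, this means that no cycle is shorter than $2\pi$.
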